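# Robust Hybrid Adaptive Stabilization of Nonlinear Systems with Linear Parametric Uncertainty from an Overshoot Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous-time nonlinear plants that depend linearly on unknown parameters and whose full state is measured with noise. One piece of prior information suffices for robust adaptive stabilization: a bound on the overshoot with which the plant can be steered to the origin in open loop when the parameter is known. Given such a bound, a single finite-dimensional hybrid controller globally stabilizes the plant for every parameter value that admits it. Stability is robust, in the semiglobal practical sense, to measurement noise, disturbances, and slow parameter drift. No excitation, growth, or matching condition is needed. For a compact parameter set, a common overshoot bound is also necessary.

On compact parameter sets we further show that exponential input-to-state stability under known-parameter feedback carries over to an adaptive controller, with a nearly linear gain, if the regressor grows polynomially and the state is measured exactly. A polynomial plant shows that this fails for every controller under measurement noise of any fixed size. The results are existence theorems, and no computational efficiency is claimed.

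## 1 Introduction

### 1.1 Background

Finite-time estimators recover unknown parameters from a finite record of data [2–4]. Johnson, Saoud, and Sanfelice [1] recently gave a hybrid estimator for nonlinear plants with linear parametric uncertainty. It jumps when the recorded data become well conditioned, and its error is bounded in terms of the state measurement noise. In their examples the estimate drives a feedback law. Their theorems treat the regressor as a given bounded and exciting signal, and in the example with a state-dependent regressor these hypotheses are checked numerically.

In closed loop such hypotheses are not available in advance. Boundedness of the regressor has to be proved, noise enters the regressor, and excitation may disappear as the state converges. We therefore ask which plants can be robustly stabilized by an estimator that jumps opportunistically.

For a known parameter the answer is classical. Asymptotic controllability implies feedback stabilizability [5], and clocks or logic make the feedback robust to small measurement noise [6, 7].

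For an unknown parameter, convergence and robustness are separate matters [8]. Very little prior information is needed to regulate a linear plant without noise [9]. For nonlinear plants, supervisory control switches among candidate controllers that are assumed to tolerate estimation errors [10]. Deadzone-based designs give robustness under structural conditions such as matching or strict-feedback form [11]. In discrete time, [12] bounds the number of mistakes when a robust controller is given for each model. The adaptive predictive controller of [13] has semiglobal guarantees for open-loop stable plants, and regional guarantees for stabilizable plants with small uncertainty.

The closest work is regulation-triggered adaptive control [14, 15]. It needs no structural or growth conditions and changes its estimate only finitely often. Its theorems assume exact measurements, no disturbances, and a given family of stabilizing feedbacks with Lyapunov-like functions. They do not need a common overshoot bound, so neither those results nor ours contain the other.

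We know of no earlier necessary and sufficient condition for robust adaptive stabilization of this class of plants.

### 1.2 Contributions

- **Stabilization from an overshoot bound.** Theorem 1 gives one hybrid controller for all parameter values that are asymptotically controllable with a given overshoot bound. It needs no nominal feedback, convergence rate, or bound on the parameter. It tolerates noise, disturbances, and drift in the semiglobal practical sense. Theorem 2 shows that, on compact parameter sets, such a bound is necessary for any causal controller. Together they form an adaptive counterpart of [5–7].

- **Large perturbations.** Theorem 3 transfers exponential input-to-state stability (ISS) from known to unknown parameters, for compact parameter sets and polynomially bounded regressors. With exact measurements it is global and needs no bound on the disturbance. Theorem 4 shows that, under the same hypotheses, a global margin for measurement noise need not exist for any controller.

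- **Sharpness.** Proposition 1 shows that asymptotic controllability of each parameter value is not enough. Proposition 2 shows that the closed-loop overshoot can be forced to grow exponentially with the number of parameters. It also shows that Theorem 1 fails for smooth nonlinear dependence on a single parameter.

Several ingredients are borrowed. Jumping on well-conditioned data comes from [1], and updating only when regulation goes wrong comes from [14, 15]. Acting on an optimistic model until the data refute it, and counting the refutations by linear algebra, follow [16, 17]. The ladder of scales is a form of zooming [18]. The additional difficulty here is that neither the noise level nor the effort needed to control the plant is known. We resolve it by tying the tolerance of the data fit to the size of the plan being selected.

### 1.3 Organization of the Paper

Section 2 fixes the setting and Section 3 describes the controller. Sections 4 and 5 treat small and large perturbations, respectively. Section 6 examines the hypotheses and Section 7 concludes. Two technical lemmas are proved in the Appendix.

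## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and its induced norm, and $\|\cdot\|_\infty$ for the supremum norm of a signal. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. For $g\in\mathcal K_\infty$ and $k\in\mathbb Z$, $g^k$ is the $k$th iterate of $g$.

We use two standard facts. A finite nondecreasing function on $(0,\infty)$ that tends to zero at zero is bounded above by a $\mathcal K_\infty$ function. A finite function $b(s,t)\ge0$ that is nondecreasing in $s$, nonincreasing in $t$, and tends to zero both as $s\to0$ and as $t\to\infty$ is bounded above by a $\mathcal{KL}$ function.

### 2.2 Preliminaries on plants and controllers

The plant is
$$
\dot x=F(x,u,\theta)+d,\qquad F(x,u,\theta):=f(x,u)+\phi(x,u)\theta,\qquad y=x+\nu. \tag{1}
$$
Here $x\in\mathbb R^n$, $\theta\in\mathbb R^p$, and $u$ lies in a nonempty closed set $U\subset\mathbb R^{n_u}$. The known maps $f$ and $\phi$ are continuous, and Lipschitz in $x$ on compact subsets of $\mathbb R^n\times U$. The disturbance $d$ is bounded and measurable, as is $\theta$ when it varies with time. The noise $\nu$ is bounded and right-continuous.

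A *controller* is any causal rule that turns $y$ into a measurable, locally bounded, $U$-valued input. Its response may cease to be defined at a finite time. It is initialized with a number $s>0$ such that $|y(0)|\le s$. This is not prior knowledge: one can take $s=|y(0)|$, or any positive $s$ if $y(0)=0$.

A closed-loop solution is *maximal* if it cannot be extended and *complete* if it is defined on $[0,\infty)$. It is *unperturbed* if $\nu=d=0$ and $\theta$ is constant.

Our controllers have a finite-dimensional state that flows and jumps [19]. Every interval of flow has positive length, so we parameterize solutions by ordinary time. Robustness is proved directly, without regularity assumptions on the jump map.

## 3 Hybrid Adaptive Control Algorithm

### 3.1 Problem Statement

**Definition 1.** A function $\alpha\in\mathcal K_\infty$ is an *overshoot bound* for $\theta$ if the following holds. For every $s>0$ and $|x_0|\le s$, some measurable, locally bounded, $U$-valued input gives a solution of $\dot x=F(x,u,\theta)$, $x(0)=x_0$, with
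$$
|x(t)|\le\alpha(s)\quad\forall t\ge0,\qquad \lim_{t\to\infty}x(t)=0.
$$
The set of all $\theta\in\mathbb R^p$ with overshoot bound $\alpha$ is denoted by $\Theta_\alpha$.

Every asymptotically controllable plant has an overshoot bound. The set $\Theta_\alpha$ need not be bounded, closed, or connected.

**Definition 2.** Let $P\subset\mathbb R^p$ be nonempty and compact. The *perturbations have size $\delta$* if
$$
\|\nu\|_\infty\le\delta,\qquad \|d\|_\infty\le\delta,\qquad \|\theta-\bar\theta\|_\infty\le\delta
$$
for some $\delta$-Lipschitz function $\bar\theta:[0,\infty)\to P$.

A controller *robustly stabilizes* (1) *on $P$* if there is $\beta\in\mathcal{KL}$ with the following property. For all $R,r>0$ there is $\delta>0$ such that, whenever $s\le R$ and the perturbations have size $\delta$, every maximal solution is complete and
$$
|x(t)|\le\beta(s,t)+r\qquad\forall t\ge0. \tag{2}
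$$

In particular, unperturbed solutions with $\theta\in P$ satisfy (2) globally with $r=0$.

**Problem Statement:** Given $f,\phi,U$, and $\alpha$, design one controller that robustly stabilizes (1) on every nonempty compact subset of $\Theta_\alpha$.

### 3.2 Problem Solution

Assume $\Theta_\alpha\ne\emptyset$, which forces $\alpha(s)\ge s$. Define
$$
g:=6\alpha,\qquad R_k:=g^k(1),\quad k\in\mathbb Z.
$$
Then $R_{k+1}\ge6R_k$. We call $k$ the *level*.

**Plans.** Fix a countable dense subset of $U$. List as $v_1,v_2,\dots$ all step inputs $v_j:[0,T_j]\to U$ with values in that subset, rational switching times, and integer duration $T_j\ge1$.

A pair $(\vartheta,j)$ with $\vartheta\in\mathbb R^p$ is a *plan from $z$ at level $k$* if the solution of $\dot\xi=F(\xi,v_j,\vartheta)$, $\xi(0)=z$, satisfies
$$
|\xi(t)|\le\tfrac13R_{k+1}\quad\forall t\in[0,T_j],\qquad |\xi(T_j)|\le\tfrac12R_{k-p-1}. \tag{3}
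$$
For an integer $N\ge1$, the plan has *size $N$* if $|\vartheta|$, $j$, $T_j$, and $\|v_j\|_\infty$ are all at most $N$.

**Thresholds.** Choose nondecreasing sequences $L_N\ge0$ and $B_N\ge1$ as follows. On the set
$$
|x|\le R_{N+1}+2,\qquad u\in U,\quad |u|\le N,\qquad |\vartheta|\le N,
$$
the map $F$ is $L_N$-Lipschitz in $x$ and $N|\phi|\le B_N$. Put
$$
\varepsilon_N:=\tfrac12R_{-N-p-1}e^{-NL_N},\qquad
\sigma_N:=\Big(\frac{\varepsilon_N}{4pNB_N}\Big)^p,\qquad
\eta_N:=\frac{\varepsilon_N\sigma_N}{8pB_N}. \tag{4}
$$
These three sequences are nonincreasing and smaller than one.

**Flows.** The controller $\mathcal H$ stores integers $k,N,j$, an estimate $\hat\theta$, a timer $\tau$, and integrators $\zeta\in\mathbb R^n$ and $\Psi\in\mathbb R^{n\times p}$. It also has a memory of pairs $(a_i,b_i)\in\mathbb R^p\times\mathbb R$. Its prediction error is
$$
e:=y-\zeta-\Psi\hat\theta.
$$
While $|e|<\varepsilon_N$ and $\tau<T_j$, it flows according to
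$$
u=v_j(\tau),\qquad \dot\tau=1,\qquad \dot\zeta=f(y,u),\qquad \dot\Psi=\phi(y,u), \tag{5}
$$
with the other variables constant.

**Selection.** The operation $\mathrm{Select}(N_0)$ finds the least $N\ge\max\{N_0,|k|\}$ for which some plan $(\vartheta,j)$ of size $N$, from the current $y$ at level $k$, satisfies
$$
|b_i-a_i^\top\vartheta|\le\eta_N\quad\text{for every pair in memory}. \tag{6}
$$
It adopts one such plan by a fixed rule and sets $\hat\theta=\vartheta$, $\tau=0$, $\zeta=y$, and $\Psi=0$. A *restart* erases the memory and performs $\mathrm{Select}(1)$.

**Jumps.** Initially, $k$ is the least integer with $R_k\ge s$, and a restart is performed. There are two kinds of jump.

- A *correction* occurs when $|e|\ge\varepsilon_N$. The pair
$$
a:=\frac{\Psi^\top e}{|e|},\qquad b:=\frac{e^\top(y-\zeta)}{|e|} \tag{7}
$$
is appended to the memory. The level becomes the least $k'>k$ with $|y|\le R_{k'}$, and $\mathrm{Select}(N)$ is performed. If the selection has no solution, the correction is a *failure* and the controller restarts.

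- A *completion* occurs when $\tau=T_j$ and $|e|<\varepsilon_N$. The level becomes $k-p-1$ and the controller restarts.

A *phase* is an interval of flow. A *round* consists of the phases between consecutive restarts. Each phase has positive length, because $e$ starts at zero and is right-continuous. The pair (7) refutes the estimate that was in use:
$$
b-a^\top\hat\theta=|e|\ge\varepsilon_N. \tag{8}
$$
Lemmas 1–3 below show that a restart is always possible and that at most $p$ pairs are retained. Thus $\mathcal H$ has $O(p^2+np)$ states.

## 4 Stability Analysis

**Theorem 1.** *Let $\alpha\in\mathcal K_\infty$ be such that $\Theta_\alpha\ne\emptyset$. The controller $\mathcal H$, which depends only on $f,\phi,U$, and $\alpha$, robustly stabilizes (1) on every nonempty compact set $P\subset\Theta_\alpha$. The number $\delta$ in Definition 2 can be chosen so that, in addition,*
$$
|x(t)|\le g^{p+2}(s)+r\qquad\forall t\ge0. \tag{9}
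$$

**Theorem 2.** *For a nonempty compact set $\Theta\subset\mathbb R^p$, the following are equivalent.*

1. *A single controller robustly stabilizes (1) on $\{\theta\}$ for every $\theta\in\Theta$.*
2. *$\Theta\subset\Theta_\alpha$ for some $\alpha\in\mathcal K_\infty$.*
3. *A finite-dimensional hybrid controller robustly stabilizes (1) on $\Theta$.*

**Remark 1.** The function $\beta$ and the margin $\delta$ depend on $P$, but the controller does not. The estimate $\hat\theta$ need not converge. If $U$ is unbounded, we claim only that the input is locally bounded.

**Example 1.** Let $\dot x=\sum_iu_iG_i(x,\theta)$ with $U=\mathbb R^{n_u}$, where the fields $G_i$ are smooth in $x$ and affine in $\theta$. Suppose that, for a given $\theta$, they are bracket generating at every point. The Chow–Rashevskii theorem, applied in the open ball of radius $2s$, steers any $|x_0|\le s$ to the origin inside that ball. Hence one controller, designed for $\alpha(s)=2s$, serves every bracket-generating parameter value.

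**Example 2.** The angular velocity of a spacecraft satisfies
$$
J\dot x=-x\times Jx+Gu+b_0,\qquad u\in\mathbb R^3.
$$
Let the inertia $J>0$, the invertible actuator matrix $G$, and the bias torque $b_0$ all be unknown. Then $\dot x$ is a polynomial in $(x,u)$, and we take its coefficients as $\theta$. For known $\theta$ an input can produce $\dot x=-x$, so $\alpha(s)=s$ is an overshoot bound. Theorem 1 applies without bounds on $J,G,b_0$ or knowledge of the control directions.

### 4.1 Proof of Theorem 1

Lemma 1 shows that the true parameter always has a plan. Lemma 2 shows that the measurement follows the current plan until a correction occurs. Lemma 3 bounds the number of corrections in a round. Lemma 4 combines these facts under small perturbations.

**Lemma 1.** *For each compact $P\subset\Theta_\alpha$ and each $k$, there is $N$ such that every $\theta\in P$ has a plan $(\theta,j)$ of size $N$ at level $k$ from every $|z|\le R_k$.*

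*Proof.* Fix $(z,\theta)$. Definition 1 gives an input and an integer $T\ge1$ with $|x(t)|\le R_{k+1}/6$ on $[0,T]$ and $|x(T)|<R_{k-p-1}/2$.

On $[0,T]$ this input is the almost everywhere limit of a uniformly bounded sequence of the inputs $v_j$. By dominated convergence and Gronwall's inequality, the trajectories converge uniformly. So some $v_j$ satisfies (3) with strict inequalities, and it continues to do so near $(z,\theta)$. Finitely many such neighborhoods cover $\{|z|\le R_k\}\times P$. ∎

Since $\Theta_\alpha\neq\emptyset$, a restart is possible whenever $|y|\le R_k$.

**Lemma 2.** *For any signal $y$, consider a phase at level $k$ with size $N$. Before the phase ends, $|y|\le R_{k+1}/2$. If it ends in a completion, then $|y|\le R_{k-p-1}$ at that time. If it ends in a correction, then $|a|\le B_N$ in (7).*

*Proof.* Let $\xi$ be the planned trajectory and put $w:=\zeta+\Psi\hat\theta$. Then $w$ and $\xi$ start at the same point and $\dot w=F(y,u,\hat\theta)$. Until a correction occurs, $|y-w|<\varepsilon_N$.

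Recall that $|k|\le N$. As long as $|w-\xi|\le1$, both $y$ and $\xi$ lie in the ball used to define $L_N$. Gronwall's inequality then gives
$$
|y-\xi|\le|w-\xi|+\varepsilon_N\le\varepsilon_Ne^{NL_N}\le\tfrac12\min\{1,R_{k-p-1}\}.
$$
So the condition $|w-\xi|\le1$ is never violated. The bounds on $y$ follow from (3). Finally, $|a|\le|\Psi|\le B_N$, because the phase lasts at most $N$. ∎

Every phase therefore starts with $|y|\le R_k$. If $\|\nu\|_\infty\le\delta$, then $x$ cannot escape during a phase. By continuity of $x$,
$$
|x|\le\tfrac12R_{k+1}+\delta,\qquad |y|\le\tfrac12R_{k+1}+2\delta \tag{10}
$$
throughout the phase, including its end.

**Lemma 3.** *For any signal $y$, a round contains at most $p$ corrections that are not failures. Hence it has at most $p+1$ phases.*

*Proof.* Number the phases of the round from zero. Let $\hat\theta_l$ and $N_l$ be the estimate and size in phase $l$, and let $(a_l,b_l)$ be the pair appended at its end. The sizes $N_l$ are nondecreasing. We show by induction that, if phase $l$ ends in a correction that is not a failure, then
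$$
\rho_l:=\operatorname{dist}\big(a_l,\operatorname{span}\{a_0,\dots,a_{l-1}\}\big)\ge\frac{\varepsilon_{N_{l+1}}}{4N_{l+1}}. \tag{11}
$$
This makes the vectors $a_l$ linearly independent in $\mathbb R^p$ and proves the lemma.

Assume (11) for all smaller indices, so that $l\le p$. Write $N=N_l$ and $M=[a_0\ \cdots\ a_{l-1}]$. If $l\geq1$, the product of the $l$ singular values of $M$ is
$$
\prod_{i<l}\rho_i\ge\Big(\frac{\varepsilon_N}{4N}\Big)^l.
$$
Each singular value is at most $pB_N$, so the smallest is at least $\sigma_N$.

Decompose $a_l=M\gamma+a^\perp$ with $a^\perp$ orthogonal to the columns of $M$. The first term is absent if $l=0$. Since $|M\gamma|\le|a_l|\le B_N$, we have $|\gamma|\le B_N/\sigma_N$.

Let $\Delta:=\hat\theta_{l+1}-\hat\theta_l$. Both estimates fit the earlier pairs within $\eta_N$, so each entry of $M^\top\Delta$ has modulus at most $2\eta_N$. By (4),
$$
|\gamma^\top M^\top\Delta|\le2\sqrt p\,\eta_NB_N/\sigma_N\le\varepsilon_N/4.
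$$
On the other hand, (6) and (8) give $a_l^\top\Delta\ge\varepsilon_N-\eta_N\ge3\varepsilon_N/4$. Hence $|a^\perp||\Delta|\ge\varepsilon_N/2$. Since $|\Delta|\le2N_{l+1}$, (11) follows. ∎

This argument does not involve the true parameter. That is why the thresholds (4) can be fixed without a bound on it.

**Lemma 4.** *For each nonempty compact $P\subset\Theta_\alpha$ and each $k$, there are $D_k,\delta_k>0$ with the following property. Under perturbations of size $\delta_k$, a round that starts at level $k$ ends in a completion within time $D_k$, and the next round starts at a level at most $k-1$.*

*Proof.* Choose $N_*\ge|k|+p+1$ that serves in Lemma 1 for the levels $k,\dots,k+p+1$. Consider perturbations of size $\delta\le\min\{1,R_k/4\}$. By (10), each correction in the round raises the level by exactly one. Let $\theta_0\in P$ be the value of $\bar\theta$ at the start of the round.

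The first phase has size at most $N_*$. Suppose that all phases so far have size at most $N_*$, and that one of them, on $[t_0,t_1]$, ends in a correction. At time $t_1$,
$$
y-\zeta-\Psi\theta_0=\nu(t_1)-\nu(t_0)+\int_{t_0}^{t_1}\big[F(x,u,\theta_0)-F(y,u,\theta_0)+\phi(x,u)(\theta-\theta_0)+d\big]dt.
$$
By Lemma 3, the round has lasted at most $(p+1)N_*$. The appended pair therefore satisfies
$$
|b-a^\top\theta_0|\le\Big[2+N_*(L_{N_*}+1)+B_{N_*}\big(1+(p+1)N_*\big)\Big]\delta.
$$
Choose $\delta_k\le\min\{1,R_k/4\}$ so that the right-hand side is at most $\eta_{N_*}$ when $\delta=\delta_k$.

Then $\theta_0$ satisfies (6) with $N=N_*$, and it has a plan of that size. So the selection succeeds and returns a size at most $N_*$. By induction, no failure occurs.

By Lemma 3, the round ends in a completion after $l\le p$ corrections. The next level is $k+l-p-1\le k-1$. Take $D_k:=(p+1)N_*$. ∎

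*Proof of Theorem 1.* Fix $P$ and $R,r>0$. Choose an integer $K\ge p+1$ with $R_K\ge R$ and $R_{-K+2p+2}\le r$. Let
$$
\delta:=\min\{R_{-K}/4,\ \delta_{-K},\dots,\delta_K\}.
$$
The initial level, denoted by $k(s)$, is at most $K$.

By (10), both $|x|$ and $|y|$ are at most $R_{\max\{k+1,-K\}}$ throughout a phase at level $k$. By Lemma 3, during a round that starts at level $k$,
$$
|x|\le R_{\max\{k,-K\}+p+1}, \tag{12}
$$
and the next round starts at a level at most $\max\{k,-K\}+p+1$. Together with Lemma 4, this shows that the starting levels $k_0,k_1,\dots$ of the rounds obey
$$
k_{i+1}\le k_i-1\ \text{ if } -K\le k_i\le K,\qquad
k_{i+1}\le-K+p+1\ \text{ if } k_i<-K. \tag{13}
$$

In particular, the level is bounded above. Each correction raises it, while each completion lowers it by $p+1$ and ends a phase of length at least one. Thus only finitely many jumps occur in bounded time. Since $x$ is bounded, maximal solutions are complete.

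Fix an integer $\ell\le k(s)$ and put $\ell':=\max\{\ell,-K+p+1\}$. By (13), once a round starts at a level at most $\ell'$, so do all later rounds. The earlier rounds start at distinct levels in $(\ell',k(s)]$. By Lemma 4 and (12),
$$
|x(t)|\le R_{\ell'+p+1}\le R_{\ell+p+1}+r\qquad\text{whenever } t\ge\sum_{k=\ell+1}^{k(s)}D_k.
$$
Therefore $|x(t)|\le b(s,t)+r$, where
$$
b(s,t):=\inf\Big\{R_{\ell+p+1}:\ \ell\le k(s),\ \sum_{k=\ell+1}^{k(s)}D_k\le t\Big\}.
$$

The function $b$ does not depend on $R$ or $r$. It is nondecreasing in $s$, nonincreasing in $t$, and tends to zero as $t\to\infty$. Since $R_{k(s)-1}<s$, we also have $b(s,t)\le R_{k(s)+p+1}\le g^{p+2}(s)$. This gives (9) and shows that $b$ is bounded by a $\mathcal{KL}$ function. ∎

### 4.2 Proof of Theorem 2

Theorem 1 gives 2 ⇒ 3, and 3 ⇒ 1 is immediate.

Assume 1, and let $\beta_\theta$ be the function in (2) for $\{\theta\}$. Let $M(s)$ be the supremum of $|x(t)|$ over all times and all unperturbed solutions with parameter in $\Theta$ and initialization at most $s$.

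Given $R,r>0$, Definition 2 provides a margin $\delta_\theta$ for each $\theta\in\Theta$. Its estimate covers every constant parameter within $\delta_\theta$ of $\theta$. Finitely many of these balls, with centers $\theta_i$, cover $\Theta$. Hence
$$
M(s)\le\max_i\beta_{\theta_i}(s,0)+r\qquad\forall s\le R.
$$
Since $R$ and $r$ are arbitrary, the nondecreasing function $M$ is finite and tends to zero at zero. So $M\le\alpha$ for some $\alpha\in\mathcal K_\infty$.

Maximal unperturbed solutions are complete and converge to zero. Their inputs show that $\Theta\subset\Theta_\alpha$. ∎

## 5 Robustness Analysis

The margin in Theorem 1 may shrink as $R$ grows. We now ask whether global robustness of the known-parameter loop survives adaptation.

### 5.1 Robustness to Large Disturbances

**Assumption 1.** The set $\Theta\subset\mathbb R^p$ is nonempty and compact. There are a continuous feedback $\kappa:\mathbb R^n\times\Theta\to U$, a continuous, positive definite, radially unbounded function $\omega$, and constants $c,q\ge1$ and $\lambda>0$ with the following properties. For every $\theta\in\Theta$, every solution of $\dot x=F(x,\kappa(x,\theta),\theta)+d$ satisfies
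$$
\omega(x(t))\le ce^{-\lambda t}\omega(x(0))+c\|d\|_\infty. \tag{14}
$$
Moreover, for all $x,z\in\mathbb R^n$ and $\theta\in\Theta$,
$$
|\phi(x,\kappa(z,\theta))|\le c\big(1+\omega(x)+\omega(z)\big)^q. \tag{15}
$$

In this subsection the initialization satisfies $\omega(y(0))\le s$.

**Theorem 3.** *Suppose that Assumption 1 holds, and let $\mu\in(0,1)$. There are a finite-dimensional hybrid controller and constants $C,\lambda'>0$ with the following property. For all $R,r>0$ there is $\delta>0$ such that, if $\theta\in\Theta$ is constant, $s\le R$, $\|d\|_\infty\le R$, and $\|\nu\|_\infty\le\delta$, then every maximal solution is complete and*
$$
\omega(x(t))\le Ce^{-\lambda't}s+C\max\Big\{\|d\|_\infty^{1/(1+\mu)},\ \|d\|_\infty^{1/(1-\mu)}\Big\}+r. \tag{16}
$$
*In particular, if $\nu=0$, then (16) holds with $r=0$ for every initial state and every bounded disturbance.*

**Example 3.** The running example of [1] is
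$$
\dot x_1=x_2+\theta_1x_1,\quad \dot x_2=x_3+\theta_2x_1,\quad
\dot x_3=\theta_3x_1^3+\theta_4x_2+\theta_5x_3+(2+\sin x_1)u.
$$
For known $\theta$, cancel the cubic term and place all poles of the remaining linear system at $-1$. Assumption 1 then holds on any compact $\Theta\subset\mathbb R^5$, with $\omega=|\cdot|$ and $q=3$. Theorem 3 gives a closed-loop guarantee with no excitation or global Lipschitz hypothesis.

To prove Theorem 3 we allow more corrections per round. Set
$$
m:=\lceil p(1+q/\mu)\rceil,\quad \Lambda:=4c,\quad R_k:=\Lambda^k,\quad
\bar\varepsilon_k:=\frac{R_{k-m-1}}{6c},\quad \bar\eta_k:=\frac{\bar\varepsilon_k\Lambda^{-\mu|k|}}{C_0}.
$$
The constant $C_0\ge2$ is fixed in Lemma 6. Choose an integer $T\ge1$ with $ce^{-\lambda T}\le\Lambda^{-m-1}/2$. Modify $\mathcal H$ as follows.

- Levels are compared with $\omega(y)$ in place of $|y|$. A completion occurs at $\tau=T$ and lowers the level by $m+1$.
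- A phase at level $k$ is divided into windows of length $h_k$, where $T/h_k$ is an integer. At the start of each window, $\zeta=y$, $\Psi=0$, and the input is set to $\kappa(y,\hat\theta)$ and held.
- A correction occurs when $|e|\ge h_k\bar\varepsilon_k$, and it has priority over other jumps. The pair (7) is divided by $h_k$ before it is stored.
- In a round that started at level $k$, selection returns any $\hat\theta\in\Theta$ that fits the stored pairs within $\bar\eta_k$. A correction is a failure if there is no such estimate or if it is the $(m+1)$st of the round.

The next two lemmas replace Lemmas 2 and 3.

**Lemma 5.** *If each $h_k$ is small enough, then for any signal $y$, a phase at level $k$ has $\omega(y)\le R_{k+1}/2$ before it ends. At a completion, $\omega(y)\le R_{k-m-1}$.*

*Proof.* See Appendix A. ∎

**Lemma 6.** *If $C_0$ is large enough, the following holds for every $k$ and $\theta\in\Theta$. Suppose that a round starts at level $k$, each correction in it raises the level by one, and each of its pairs satisfies $|b-a^\top\theta|\le\bar\eta_k$. Then the round ends in a completion.*

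*Proof.* See Appendix B. ∎

*Proof of Theorem 3.* The sequence $\bar\eta_k$ is increasing. It equals $\bar\eta_0R_k^{1+\mu}$ for $k\le0$ and $\bar\eta_0R_k^{1-\mu}$ for $k\ge0$.

Choose $K\ge1$ with $R_K\ge R$, $\bar\eta_K\ge2R$, and $R_{-K+2m+2}\le r$. Let $k_*$ be the least $k\ge-K$ with $\bar\eta_k\ge2\|d\|_\infty$. Then $k_*\le K$.

For small enough $\delta$, two properties hold in every phase at a level $k\le K+2m+2$.

- By Lemma 5, continuity of $x$, and uniform continuity of $\omega$ on compact sets, both $\omega(x)$ and $\omega(y)$ are at most $R_{\max\{k+1,-K\}}$, including at the end of the phase.
- If also $k\ge-K$, the integral identity in the proof of Lemma 4, applied on the last window, gives
$$
|b-a^\top\theta|\le\|d\|_\infty+(2/h_k+L)\delta\le\|d\|_\infty+\bar\eta_{-K}/2.
$$
Here $L$ is a Lipschitz constant of $F$ on a compact set determined by $K$.

By Lemma 6, a round that starts at a level $k\in[k_*,K+m+1]$ is followed by one that starts at a level at most $k-1$. A round that starts below $k_*$ is followed by one that starts at a level at most $k_*+m+1$. Hence round $i$ starts at a level at most $\max\{k_0-i,\ k_*+m+1\}$, and during it
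$$
\omega(x)\le R_{k_0-i+m+1}+R_{k_*+2m+2}. \tag{17}
$$
Completeness follows as in Theorem 1.

Each round lasts at most $(m+1)T$, and $R_{k_0}<\Lambda s$. So the first term in (17) is at most $Ce^{-\lambda't}s$, with $\lambda'=\ln\Lambda/((m+1)T)$.

If $k_*=-K$, the second term is at most $r$. Otherwise $\bar\eta_{k_*-1}<2\|d\|_\infty$, and the formulas for $\bar\eta_k$ bound it by the disturbance term in (16). ∎

### 5.2 Measurement Noise of Fixed Size

Freeman [20] gave a known, globally stabilizable plant that cannot be made globally robust to small sensor noise by continuous static feedback. The obstruction below comes entirely from the unknown parameter, and it applies to every causal controller. Consider
$$
\dot x_1=-x_1+x_1^{10}x_2(u-\vartheta)^2+d_1,\qquad \dot x_2=-x_2+d_2, \tag{18}
$$
with $u\in\mathbb R$ and $\vartheta\in[0,1]$. This has the form (1) with $\theta=(\vartheta,\vartheta^2)$. The input $u=\vartheta$ gives $\dot x=-x+d$ whatever the noise, so Assumption 1 holds.

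**Theorem 4.** *For every controller and every $\delta>0$, the plant (18) has, for some $\vartheta\in[0,1]$ and some initial state, a maximal solution with $\|\nu\|_\infty,\|d\|_\infty\le\delta$ that is incomplete or unbounded. The signals $\nu$ and $d$ can be taken to converge to zero.*

*Proof.* Let $N\ge18$ be a large integer. Feed the controller the signal $y(t)=(\sqrt N e^t,0)$, with $s=\sqrt N$. Suppose first that its response $u$ is defined for all time. We construct a solution that produces this $y$.

For $i\ge N$, define $t_i$ by $y_1(t_i)=\sqrt i$. The interval $I_i=[t_i,t_{i+1}]$ has length $\frac12\ln(1+1/i)\in[1/(4i),1/(2i)]$. Let $w_i(t)$ be the distance from $t\in I_i$ to the nearer endpoint, so that $\int_{I_i}w_i\ge1/(64i^2)$. Let $\bar u_i$ be the mean of $u$ on $I_i$ with weight $w_i$.

Since $2\sum_{i\ge N}i^{-3/2}<1$, some $\vartheta\in[0,1]$ satisfies $|\vartheta-\bar u_i|\ge i^{-3/2}$ for all $i\geq N$. Also $e^{-9(t-t_i)}\ge1/2$ on $I_i$. By Jensen's inequality,
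$$
J_i:=\int_{I_i}e^{-9(t-t_i)}w_i(u-\vartheta)^2\,dt\ge\frac{1}{128\,i^5}.
$$
On $I_i$ set $x_2=\gamma_iw_i$, $d_2=\dot x_2+x_2$, and $d_1=0$, where
$$
\gamma_i:=\frac1{J_i}\int_{\sqrt i}^{(i+1)/\sqrt i}\xi^{-10}\,d\xi\le\frac{128}{\sqrt i}.
$$

Start from $x_1(0)=\sqrt N$, and suppose that $x_1(t_i)=\sqrt i$. On $I_i$, the function $\xi=e^{t-t_i}x_1$ solves the separable equation
$$
\dot\xi=\gamma_i\,\xi^{10}e^{-9(t-t_i)}w_i(u-\vartheta)^2.
$$
By the choice of $\gamma_i$, it rises from $\sqrt i$ to $(i+1)/\sqrt i$. Hence $x_1(t_{i+1})=\sqrt{i+1}$. By induction, $x_1$ is unbounded.

On $I_i$, both $x_1$ and $y_1$ lie between $(1-\frac1{2i})\sqrt i$ and $(1+\frac1i)\sqrt i$. Thus
$$
|x_1-y_1|\le2/\sqrt i,\qquad |x_2|\le\gamma_i,\qquad |d_2|\le2\gamma_i.
$$
So $\nu:=y-x$ and $d$ converge to zero, and they are bounded by $\delta$ for large $N$.

Suppose instead that the response is not defined on all of some $I_i$. Use the same construction up to the first such interval and set $x_2=0$ and $d=0$ on it. There $x$ does not depend on $u$, and the same bounds hold. Set $\nu=d=0$ afterward. The resulting maximal solution is incomplete. ∎

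Thus the dependence of $\delta$ on $R$ cannot be removed from Theorem 1 or Theorem 3.

## 6 The Role of the Hypotheses

### 6.1 The Common Overshoot Bound

Consider the plant
$$
\dot x_1=u,\qquad \dot x_2=-(\vartheta^4+x_2^4)x_2+(1-x_1)x_2^2(\vartheta-x_2), \tag{19}
$$
with $u\in\mathbb R$ and $\vartheta\in[0,1]$. It has the form (1) with $\theta=(\vartheta,\vartheta^4)$.

**Proposition 1.** *Each parameter value of (19) has an overshoot bound, but no single controller robustly stabilizes (19) at every parameter value.*

*Proof.* For each $\vartheta$ there is $\rho\in(0,1]$ such that $x_2\dot x_2<0$ whenever $|x_1|\le1$ and $0<|x_2|\le\rho$. In that region, $u=-x_1$ drives $|x|$ monotonically to zero.

From any other state, move $x_1$ to one so quickly that $|x_2|$ grows by at most one. Wait until $|x_2|\le\rho$, and then apply $u=-x_1$. Thus $\alpha(s)=(2+2/\rho)s$ is an overshoot bound.

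Suppose that one controller works for all $\vartheta$. For $\vartheta=0$, choose $s$ with $\beta(s,0)<1/4$, and let $\delta$ be the margin for $R=s$ and $r=1/4$. Take $0<\vartheta\le\min\{s,\delta,1/4\}$. Let $x'$ be a complete unperturbed solution for this $\vartheta$ from $(0,\vartheta)$, with initialization $s$.

While $|x_1'|\le1/2$, we have $\dot x_2'<0$ at $x_2'=\vartheta$, and
$$
\dot x_2'\ge\vartheta^3/16-17\vartheta^5/32>0\quad\text{at } x_2'=\vartheta/2.
$$
So $x_2'$ remains in $[\vartheta/2,\vartheta]$. Since $x'$ converges to zero, there is a first time at which $|x_1'|=1/2$.

Until that time, $(x_1',0)$ is a closed-loop solution for the parameter zero with noise $(0,x_2')$, which is bounded by $\delta$. This contradicts (2). ∎

### 6.2 Linear Dependence on the Parameter

Exponential lower bounds on transients are known for unknown discrete-time linear systems of growing dimension [21]. In the next result time is continuous and the state dimension is three.

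**Proposition 2.** *Let $\alpha(s)=30s$, $U=[-2,2]^3$, and $x(0)=(2,0,0)$.*

1. *For each $p$ there is a smooth plant (1) on $\mathbb R^3$ with $[0,1]^p\subset\Theta_\alpha$ and the following property. For every controller, some maximal unperturbed solution with $\theta\in[0,1]^p$ is incomplete or reaches $|x|\ge2^{p+3}$.*
2. *There is a plant on $\mathbb R^3$, smooth in $(x,u,\vartheta)$, with overshoot bound $\alpha$ for every $\vartheta\in[0,1]$ and the following property. For every controller, some maximal unperturbed solution is incomplete or unbounded.*

For the plants in part 1, (9) gives the upper bound $180^{p+2}s$. So exponential growth in $p$ is the correct order.

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. For a sequence $\theta_i\in[0,1]$ and $X_i:=2^{i+3}$, consider
$$
\begin{aligned}
\dot x_1&=1+\big(\chi(x_1)+x_3^2\big)u_1,\qquad \dot x_2=u_2,\\
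\dot x_3&=\Big(\chi(x_1)+\sum_{i\ge1}\chi(|x_1-X_i|)\big[\theta_i\chi(10-x_2)+(1-\theta_i)\chi(10+x_2)\big]\Big)u_3.
\end{aligned}
$$
The sum is locally finite. For part 1, fix $\theta_i=1$ for $i>p$.

For part 2, put $\theta_i=\psi(4^{i-1}\vartheta)$. Here $\psi:\mathbb R\to[0,1]$ is smooth and 1-periodic, equal to zero on $[0,1/4]$ and one on $[1/2,3/4]$. Every binary sequence $(\theta_i)$ is then realized by $\vartheta=\sum_i2\theta_i4^{-i}$.

We first verify the overshoot bound for any known sequence. If $s\le1$, the motion $\dot x=-x$ is feasible. If $s>1$, take the least $i$ with $X_i\ge2s+10$, so that $X_i\le24s$, and steer as follows.

- Keep $u_1=u_3=0$ until $x_1=X_i-1$. This leaves time to bring $x_2$ to $9$ if $\theta_i\ge1/2$, and to $-9$ otherwise.
- During the next two time units the coefficient of $u_3$ is at least $1/2$. If $|x_3|<1$, bring it to one.
- Now $\dot x_1=-1$ is feasible. Return $x_1$ to zero, hold it there, and bring $x_2$ and $x_3$ to zero.

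Throughout, $|x_1|\le25s$, $|x_2|\le9s$, and $|x_3|\le s$. Hence $|x|\le30s$.

Now take a controller whose maximal unperturbed solutions are complete. We choose binary values $\theta_i$ successively so that $x_1(t)=2+t$ and $x_3(t)=0$. Suppose this holds until $x_1=X_i-2$, as it does for $i=1$. The solution so far is valid for every choice of $\theta_i,\theta_{i+1},\dots$.

Set $\theta_i=1$ if $x_2\le0$ at that time, and $\theta_i=0$ otherwise. During the next four time units $x_2$ changes by at most eight, so the $i$th bracket vanishes. By uniqueness for the given input, any extension has $x_1=2+t$ and $x_3=0$ until $x_1=X_{i+1}-2$.

Taking $p$ steps proves part 1. Continuing indefinitely proves part 2. ∎

## 7 Conclusion

For linearly parameterized plants with full state measurement, a common overshoot bound is sufficient for adaptive stabilization with semiglobal practical robustness. On compact parameter sets it is also necessary. Under Assumption 1 and exact measurements, ISS with respect to disturbances survives adaptation, while a global margin for measurement noise can be lost for every controller.

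The selection step involves an unbounded search and the guaranteed noise margins can be very small, so efficient designs for specific plant classes remain to be found. Output feedback and a necessary and sufficient condition for noncompact parameter sets are not addressed here.

## References

[1] R. S. Johnson, A. Saoud, and R. G. Sanfelice. Robust finite-time parameter estimation for nonlinear systems with linear parametric uncertainty. arXiv:2611.38237, 2026.

[2] V. Adetola and M. Guay. Finite-time parameter estimation in adaptive control of nonlinear systems. *IEEE Trans. Automat. Control*, 53(3), 2008.

[3] M. Hartman, N. Bauer, and A. R. Teel. Robust finite-time parameter estimation using a hybrid systems framework. *IEEE Trans. Automat. Control*, 57(11), 2012.

[4] A. Saoud, R. S. Johnson, and R. G. Sanfelice. Robust hybrid finite-time parameter estimation without persistence of excitation. arXiv:2603.02534, 2026.

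[5] F. H. Clarke, Y. S. Ledyaev, E. D. Sontag, and A. I. Subbotin. Asymptotic controllability implies feedback stabilization. *IEEE Trans. Automat. Control*, 42(10), 1997.

[6] E. D. Sontag. Clocks and insensitivity to small measurement errors. *ESAIM Control Optim. Calc. Var.*, 4, 1999.

[7] C. Prieur, R. Goebel, and A. R. Teel. Hybrid feedback control and robust stabilization of nonlinear systems. *IEEE Trans. Automat. Control*, 52(11), 2007.

[8] C. E. Rohrs, L. Valavani, M. Athans, and G. Stein. Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics. *IEEE Trans. Automat. Control*, 30(9), 1985.

[9] B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems Control Lett.*, 6(2), 1985.

[10] J. P. Hespanha, D. Liberzon, and A. S. Morse. Supervision of integral-input-to-state stabilizing controllers. *Automatica*, 38(8), 2002.

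[11] I. Karafyllis and M. Krstic. *Robust Adaptive Control: Deadzone-Adapted Disturbance Suppression*. SIAM, 2025.

[12] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue. Online robust control of nonlinear systems with large uncertainty. In *AISTATS*, 2021.

[13] J. Köhler. Certainty-equivalent adaptive MPC for uncertain nonlinear systems. arXiv:2603.17843, 2026.

[14] I. Karafyllis and M. Krstic. Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification. *IEEE Trans. Automat. Control*, 63(10), 2018.

[15] I. Karafyllis, M. Kontorinaki, and M. Krstic. Adaptive control by regulation-triggered batch least squares. *IEEE Trans. Automat. Control*, 65(7), 2020.

[16] Z. Wen and B. Van Roy. Efficient exploration and value function generalization in deterministic systems. In *NIPS*, 2013.

[17] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NIPS*, 2013.

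[18] R. W. Brockett and D. Liberzon. Quantized feedback stabilization of linear systems. *IEEE Trans. Automat. Control*, 45(7), 2000.

[19] R. Goebel, R. G. Sanfelice, and A. R. Teel. *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[20] R. A. Freeman. Global internal stabilizability does not imply global external stabilizability for small sensor disturbances. *IEEE Trans. Automat. Control*, 40(12), 1995.

[21] X. Chen and E. Hazan. Black-box control for linear dynamical systems. In *COLT*, 2021.

## Appendix A: Proof of Lemma 5

Consider a window that starts with $y=z$, where $\omega(z)\le R_{k+1}$. Put $w=\zeta+\Psi\hat\theta$. Until a correction occurs,
$$
\dot w=F(y,\kappa(z,\hat\theta),\hat\theta),\qquad |y-w|<h_k\bar\varepsilon_k.
$$
Let $\bar e$ be the final value of $e$ if the window ends without a correction, and zero otherwise. With $t'$ denoting time since the window began, define
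$$
\xi:=w+(t'/h_k)\bar e.
$$

Since $F$ and $\kappa$ are bounded on compact sets, $w$, $y$, and $\xi$ remain within $O(h_k)$ of $z$ before a correction. For fixed $k$, this estimate is uniform in $z$ and $\hat\theta$. By uniform continuity, for small enough $h_k$,
$$
\big|\dot\xi-F(\xi,\kappa(\xi,\hat\theta),\hat\theta)\big|\le2\bar\varepsilon_k,\qquad
|\omega(y)-\omega(\xi)|\le\bar\varepsilon_k.
$$

At the start of each window, and at the end of each window without a correction, $\xi=y$. So the pieces of $\xi$ join continuously. The phase starts with $\omega(y)\le R_k$. Applying (14) to $\xi$ gives
$$
\omega(y)\le ce^{-\lambda\tau}R_k+3c\bar\varepsilon_k=ce^{-\lambda\tau}R_k+\tfrac12R_{k-m-1}.
$$
This is at most $R_{k+1}/2$, so the argument continues by induction over the windows. At $\tau=T$ it is at most $R_{k-m-1}$. ∎

## Appendix B: Proof of Lemma 6

We use the determinant argument of [17]. The true parameter fits every pair, so a failure requires $m+1$ corrections. Suppose that they occur.

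Let $\Delta_l:=\theta-\hat\theta_l$ for $l=0,\dots,m$, and let $H:=1+\operatorname{diam}\Theta$. The trigger, the selection rule, (15), and Lemma 5 give
$$
a_l^\top\Delta_l\ge\bar\varepsilon_k-\bar\eta_k\ge\bar\varepsilon_k/2,\qquad
|a_i^\top\Delta_l|\le2\bar\eta_k\quad(i<l),\qquad
|a_l|\le c(1+R_{k+m+1})^q.
$$
Define
$$
Q_l:=I+\Big(\frac{H}{2\bar\eta_k}\Big)^2\sum_{i<l}a_ia_i^\top.
$$
Then $\Delta_l^\top Q_l\Delta_l\le(m+1)H^2$. By the Cauchy–Schwarz inequality,
$$
\frac{\det Q_{l+1}}{\det Q_l}=1+\Big(\frac{H}{2\bar\eta_k}\Big)^2a_l^\top Q_l^{-1}a_l
\ge\frac{(\bar\varepsilon_k/\bar\eta_k)^2}{16(m+1)}.
$$

Put $W:=\Lambda^{|k|}\ge1$. Then $\bar\varepsilon_k/\bar\eta_k=C_0W^\mu$. Since $q\geq1$, we also have $|a_l|\le C_1W^q\bar\varepsilon_k$, with $C_1$ independent of $k$ and $C_0$. Bounding $\det Q_{m+1}$ by $|Q_{m+1}|^p$ gives
$$
\Big(\frac{C_0^2W^{2\mu}}{16(m+1)}\Big)^{m+1}\le\det Q_{m+1}\le\big(C_2C_0^2W^{2(q+\mu)}\big)^p,
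$$
where $C_2$ is also independent of $k$ and $C_0$.

Our choice of $m$ gives $(m+1)\mu\ge p(q+\mu)$ and $m+1>p$. For large enough $C_0$, the last inequality is therefore false for every $W\ge1$. Hence no failure occurs. ∎
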